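# The Exact Limits of Uniformly Consistent Causal Inference

Claude

*Autonomous unpublished manuscript*

We give a necessary and sufficient condition for the existence of uniformly consistent causal tests and estimates. It applies to any directed acyclic graph (DAG), with time-varying treatments, continuous variables and unobserved confounders. The assumptions about the mechanisms are arbitrary, provided that the continuous variables have unrestricted base laws and bounded dependence. Uniform consistency fails exactly when the assumptions "shatter" pairs of finite hidden variable models whose effects stay apart while their observable laws merge. The largest such gap is the limiting length of the shortest valid confidence interval.

## 1. INTRODUCTION

A causal conclusion can be determined by the distribution of the observed variables and still be out of reach of every finite sample. Robins, Scheines, Spirtes and Wasserman (RSSW) (1999, 2003) showed that, when a confounder may be unobserved, faithfulness yields pointwise but not uniformly consistent procedures. Robins and Ritov (1997) showed that uniform consistency also fails when the confounder is observed, if it is continuous and nothing is assumed about how it acts. Randomization removes both difficulties. RSSW conclude that without it one needs specific assumptions about confounding. They leave open which assumptions are enough.

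We represent a set of assumptions by the class $\mathcal F$ of mechanisms that it allows. This class may encode a graph or several graphs, a known treatment protocol, parametric or shape restrictions, and ties between different mechanisms. It need not be convex or compact. There are two questions:

(1) For which $\mathcal F$ do uniformly consistent tests and estimates exist?

(2) When they do not, how short can a valid confidence interval be?

One construction answers both. Take a causal model with finitely many states, and split each variable into a visible part and a hidden part. Roughly, $\mathcal F$ *shatters* this model if, on arbitrarily large sets of points, it can reproduce the model under every assignment of hidden values to the points. The data then reveal only the visible parts. We show that this is the only way information is lost: **an effect is uniformly estimable if and only if, over shattered pairs of finite models, it is a uniformly continuous function of the visible law.** The examples of RSSW and of Robins and Ritov are the two extreme cases.

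The general criteria of Kraft (1955) and Le Cam and Schwartz (1960) are stated in terms of the laws of whole samples, so applying them means solving the testing problem. They simplify under convexity (Donoho and Liu 1991) or compactness (Ermakov 2017). In causal inference, there are sufficient conditions that strengthen faithfulness (Spirtes and Zhang 2014) and lower bounds for particular models (Shah and Peters 2020; Zeng et al. 2024). Cai et al. (2025) characterize identification of a point treatment effect for general classes, and give sufficient conditions for estimating it.

The closest combinatorial results concern one covariate space and one or two function classes. Mou, Wainwright and Bartlett (2022) obtain lower bounds from shattering, and Hu and Peale (2023) characterize multiaccuracy by the sets that two classes both shatter. Our criterion covers joint assumptions on any number of mechanisms and variables, allows nonlinear and unidentified targets, and gives the exact constant.

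Section 2 describes the models and Section 3 defines shattering. Section 4 states the main theorem, and Section 5 treats intervals and estimates. Section 6 derives explicit conditions for longitudinal studies, and Section 7 discusses scope. Proofs are in Section 8. We write $[k]=\{1,\dots,k\}$, $|\cdot|$ for the maximum norm, and $\|\cdot\|$ for the $L^1$ distance between laws.

## 2. CAUSAL MODELS

**2.1. Mechanisms and Formulas.** An observation is $(X_1,\dots,X_p,L)$. The label $L$ takes finitely many values and collects the discrete observed variables. Each *free variable* $X_j$ takes values in a standard Borel space $\mathcal X_j$, and may itself be a vector. Let $\mathcal X=\prod_j\mathcal X_j$.

The unknowns are a mechanism $f$ and a base law $\mu=\mu_1\times\dots\times\mu_p$. The mechanism belongs to a given nonempty class $\mathcal F$ of Borel maps $\mathcal X\to[0,1]^r$. The $\mu_j$ are arbitrary probability measures.

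A *formula* is an expression built from the components of $f$ by finitely many operations of two kinds: applying a Lipschitz function of several arguments, and applying $E_j$, which integrates $x_j$ against $\mu_j$. Products are allowed, as are quotients with denominators bounded away from zero. A formula $\Phi$ defines a function $\Phi[f,\mu]$ on any product of $p$ probability spaces. By induction, there is a constant $C$ depending only on $\Phi$ such that

$$|\Phi[f,\mu]|\le C,\qquad \sup|\Phi[f,\mu]-\Phi[f',\mu]|\le C\sup|f-f'|. \tag{1}$$

Also, if $\xi=(\xi_1,\dots,\xi_p)$ acts coordinatewise and carries a product law $\lambda$ to $\mu$, then

$$\Phi[f\circ\xi,\lambda]=\Phi[f,\mu]\circ\xi. \tag{2}$$

The data are i.i.d. from

$$P_{f,\mu}(dx,l)=\pi_l[f,\mu](x)\,\mu(dx),$$

where the $\pi_l$ are given formulas. We assume that, for all $f\in\mathcal F$ and all $\mu$, this is a probability law and

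$$0<b\le\textstyle\sum_l\pi_l\le B \tag{3}$$

for constants $b$ and $B$. The target $\theta[f,\mu]\in\mathbb R^q$ is a vector of formulas, each of the form $E_1\cdots E_p\Phi$. It need not be identified.

For measurability we assume that, for every $m$, the set of all tuples $(x^1,\dots,x^m,f(x^1),\dots,f(x^m))$ with $f\in\mathcal F$ is analytic. This holds for unrestricted, monotone, Lipschitz and Borel-parameterized classes. Procedures may be randomized and are universally measurable.

**2.2. DAG's.** Given a DAG, let each free variable have conditional law

$$\frac{g_j(x_j,pa_j)}{E_jg_j}\,\mu_j(dx_j),\qquad \epsilon\le g_j\le1,$$

for a fixed $\epsilon\in(0,1)$. This is the odds ratio parameterization (Chen 2007). For small enough $\epsilon$, any conditional density bounded above and below can be written this way. Give each discrete variable its conditional probabilities, and let $f$ list all these functions for all values of the discrete arguments.

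The Markov factorization is then a formula satisfying (3) with $b=\epsilon^p$ and $B=\epsilon^{-p}$. The g-formula for an intervention on discrete treatments is also a formula. No positivity of treatment probabilities is required. An unknown graph or time order is handled by adding constant components to $f$ that indicate which factorization applies.

**2.3. Unobserved Variables.** An unobserved variable with a fixed finite range is summed out in $\pi_l$. One with unrestricted range is given a coordinate $\mathcal X_j=[0,1]$ and is integrated out in $\pi_l$. In that case we take $\mathcal F$ to be closed under Borel recoding of the coordinate. Formally, the observation then contains an independent draw from $\mu_j$. This changes nothing: by (2), every $(f,\mu)$ is equivalent to one with $\mu_j$ uniform, and the analyst can simulate a uniform draw.

## 3. CONSISTENT TESTS AND SHATTERING

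**3.1. Consistent Tests.** Let $T_n\in[0,1]$ be the probability of rejection based on $n$ observations.

DEFINITION 1. The **risk** of $T_n$ for $\theta\in\Theta_0$ versus $\theta\in\Theta_1$ is

$$\sup_{\theta[f,\mu]\in\Theta_0}\mathbb E\,T_n+\sup_{\theta[f,\mu]\in\Theta_1}\mathbb E(1-T_n),$$

where an empty supremum is zero. A sequence of tests is **uniformly consistent** if its risk tends to 0.

A test that ignores the data has risk at most 1.

**3.2. Split Models.**

DEFINITION 2. A **split model** of order $k$ is a pair $M=(F,\nu)$, where $F:([k]\times[k])^p\to[0,1]^r$ and $\nu$ is a product of laws $\nu_j$ on $[k]\times[k]$. Its $j$th variable is a pair $(I_j,U_j)$, with $I_j$ visible and $U_j$ hidden. Its target is $\theta(M)=\theta[F,\nu]$, and its **visible law** is

$$Q_M(i,l)=\sum_{u\in[k]^p}\pi_l[F,\nu](i,u)\,\nu(i,u).$$

For a DAG, a split model is simply a finite Bayesian network in which part of each free variable goes unrecorded.

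DEFINITION 3. The class $\mathcal F$ **shatters** a pair $(M^0,M^1)$ of split models of order $k$ if, for every $d$ and every $\eta>0$, there are points

$$x_j(i,c)\in\mathcal X_j,\qquad j\in[p],\ i\in[k],\ c\in[d],$$

not necessarily distinct, with the following property. For each $s\in\{0,1\}$ and all maps $u_j:[k]\times[d]\to[k]$, some $f\in\mathcal F$ satisfies

$$\Big|f\big((x_j(i_j,c_j))_j\big)-F^s\big((i_j,u_j(i_j,c_j))_j\big)\Big|\le\eta\quad\text{for all } i\in[k]^p,\ c\in[d]^p .$$

Thus each visible value has $d$ copies, and the assumptions permit any labeling of the copies by hidden values. Taking $d=k$ and $u_j(i,c)=c$ shows that $F^s$ is a limit of restrictions of members of $\mathcal F$. By (1) and (2), each shattered model therefore defines a probability law.

DEFINITION 4. A pair of values $(\theta_0,\theta_1)$ is **confounded** if there is a sequence of shattered pairs along which

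$$\theta(M^0)\to\theta_0,\qquad\theta(M^1)\to\theta_1,\qquad\|Q_{M^0}-Q_{M^1}\|\to0 .$$

The set $R$ of confounded pairs is closed and bounded. Its definition involves no samples, priors or tests.

## 4. EXISTENCE OF UNIFORMLY CONSISTENT TESTS

Let $\Theta^\delta$ be the closed $\delta$-neighborhood of a set $\Theta$.

THEOREM 1. *Let $\Theta_0,\Theta_1\subset\mathbb R^q$ be closed.*

*(i) If no pair in $\Theta_0\times\Theta_1$ is confounded, then for some $\delta>0$ there is a uniformly consistent test of $\Theta_0^\delta$ versus $\Theta_1^\delta$. Its risk decreases exponentially in $n$.*

*(ii) If some pair in $\Theta_0\times\Theta_1$ is confounded, then for every $\delta>0$ and every $n$, every test of $\Theta_0^\delta$ versus $\Theta_1^\delta$ has risk at least 1.*

Part (ii) extends the argument of Robins and Ritov. The main content is part (i), which says that no other obstruction exists.

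Remark: Extra coordinates of $\theta$ can carry side conditions, such as the identity of the graph, the strength of an instrument, or a lower bound on a measure of dependence.

**4.1. The Two Extreme Cases.** Suppose all variables have fixed finite ranges, so that $\mathcal X$ is a single point. Then the shattered models are just the members of the closure of $\mathcal F$. Faithful parameters are dense (Meek 1995), so assuming faithfulness leaves $R$ unchanged. This is the phenomenon found by RSSW.

Suppose instead that the mechanisms of a DAG are unrestricted and each $\mathcal X_j$ is infinite. Then every pair of split models on that DAG is shattered, including those in which the visible parts are pure noise. The free variables might as well be unobserved. This is the phenomenon found by Robins and Ritov.

**4.2. When Two Distributions Suffice.** RSSW argue by exhibiting two nearly equal observed laws with different causal structure. The following condition guarantees that this method finds every obstruction.

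DEFINITION 5. A class of real functions on $\mathcal X$ is **wild** if there are an axis $j$ and values $a\ne a'$ with the following property. For every $d$ and $\eta>0$, there are $d$ points, differing only in coordinate $j$, on which every pattern in $\{a,a'\}^d$ is matched within $\eta$ by a member of the class. Otherwise the class is **tame**. Two classes are **jointly wild** if both have this property with the same axis and the same points, each with its own two values.

A single known function is tame. So is the class of functions that are monotone in each of several real coordinates, although it shatters infinite sets in the usual sense. Shattering along axis-parallel lines also governs learning in product spaces (Livni and Mansour 2019; Coregliano and Malliaris 2024; Holzman, Moran and Shlimovich 2026).

PROPOSITION 1. *If each component of $\mathcal F$ is tame, then $R$ consists exactly of the limits of $(\theta[f,\mu],\theta[f',\mu'])$ along sequences in the model with $\|P_{f,\mu}-P_{f',\mu'}\|\to0$.*

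## 5. CONFIDENCE INTERVALS AND POINT ESTIMATES

Let $\theta$ be real valued, and define

$$\Gamma=\max\{|\theta_0-\theta_1|:(\theta_0,\theta_1)\in R\}.$$

Fix $\alpha\in(0,1/2)$. Let $\ell_n$ be the infimum of those $\ell$ for which some interval of length at most $\ell$, based on $n$ observations, covers $\theta$ with probability at least $1-\alpha$ for all $(f,\mu)$. Call an estimate uniformly consistent if it converges to $\theta$ in probability uniformly over all $(f,\mu)$.

THEOREM 2. *We have $\ell_n\ge\Gamma$ for every $n$, and $\ell_n\to\Gamma$. A uniformly consistent estimate exists if and only if $\Gamma=0$.*

In the two-variable example of RSSW, Section 4.1 gives $\Gamma=1$. This is the width of the assumption-free bounds of Manski (1990).

## 6. WHAT CAN REPLACE RANDOMIZATION

Consider time-ordered free variables $X_1,\dots,X_p$, interleaved with binary treatments $A_1,\dots,A_K$ and followed by a binary outcome $Y$. Let $\theta$ be the probability that $Y=1$ when every treatment is set to 1.

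As long as all earlier treatments equal 1, the mechanisms are:

- the covariate mechanisms $g_j\in\mathcal G_j$ of Section 2.2;
- the treatment probabilities $e_t\in\mathcal E_t$, with values in $[\epsilon,1]$;
- the outcome probability $m\in\mathcal M$.

They vary independently over these nonempty classes. After a treatment equal to 0, the mechanisms are unrestricted. Thus $\theta=E_1\cdots E_p\big(m\prod_jg_j/E_jg_j\big)$.

**6.1. Assumptions About Treatment Only.** A randomized trial needs no assumptions about covariates or outcomes. The next result finds all assumptions about treatment assignment that share this property.

THEOREM 3. *Let the $\mathcal G_j$ and $\mathcal M$ be unrestricted, and allow some $X_j$ to be unobserved. A uniformly consistent estimate of $\theta$ exists if and only if every $\mathcal E_t$ is tame.*

If some $e_t$ depends on an unobserved variable, then recoding that variable makes $\mathcal E_t$ wild. So "no unmeasured confounding" is tameness along the unobserved axes. Uniform consistency requires the same condition along the observed axes.

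**6.2. Assumptions About Both Treatment and Outcome.** Doubly robust methods require that one of two mechanisms can be estimated. Less is needed.

THEOREM 4. *Let all $X_j$ be observed and all $\mathcal G_j$ be tame. A uniformly consistent estimate of $\theta$ exists if and only if no $\mathcal E_t$ is jointly wild with $\mathcal M$.*

Table 1 illustrates these results with two real covariates followed by one treatment, and $g_1\equiv1$.

| Dependence $g_2$ | Treatment $e$ | Outcome $m$ | Uniformly Consistent? |
|---|---|---|---|
| unrestricted | known | unrestricted | √ |
| unrestricted | monotone in each | unrestricted | √ |
| monotone in each | monotone in $x_2$ | monotone in $x_1$ | √ |
| monotone in each | monotone in $x_2$ | monotone in $x_2$ | × |
| unrestricted | monotone in $x_2$ | monotone in $x_1$ | × |

Table 1. Five sets of assumptions. √ = Yes and × = No.

Rows 1 and 2 follow from Theorem 3, and rows 3 and 4 from Theorem 4. In row 3, $e$ may be any function of $x_1$ and $m$ any function of $x_2$. Neither can be estimated uniformly, but the effect can.

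Row 5 has the same treatment and outcome classes as row 3. Take $k=2$ and $\nu$ uniform. Let $e$ increase with $u_1$, let $m$ increase with $u_2$, and let $g_2$ be 1 if $u_1=u_2$ and $\epsilon$ otherwise. Let the untreated outcome probability be constant. Then $Pr(Y=1|A=1)>\theta$. A second split model, with constant mechanisms, has the same visible law and has target $Pr(Y=1|A=1)$. Any grid of distinct points shatters this pair, so $\Gamma>0$.

## 7. SCOPE

The framework makes two substantive restrictions. The base laws are unrestricted, as in distribution-free learning, so models that fix the shape of a continuous error law are not covered. Condition (3) bounds the dependence between different free variables, though not within a vector treated as one variable.

The results concern the worst case over the model. They do not rule out valid intervals that are shorter at particular distributions. The proof of Theorem 1(i) uses compactness, and it gives neither an explicit sample size nor an efficient algorithm.

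## 8. PROOFS

Constants $C$ depend only on the formulas, $p$, the number of labels, $b$ and $B$. They may change from line to line.

**Proof of Theorem 1(ii).** Fix $n$, $\delta$ and $\gamma>0$. Choose a shattered pair with $\theta(M^s)\in\Theta_s^{\delta/2}$ and $\|Q_{M^0}-Q_{M^1}\|<\gamma$. Take the points of Definition 3 for a small $\eta$ and $d=kD\ge n$.

Define a prior for hypothesis $s$ as follows. Independently for each $j$ and $i$, choose $u_j(i,\cdot)$ uniformly among the maps $[d]\to[k]$ that take each value $D$ times. Let $f$ realize this assignment for $M^s$. Put

$$\lambda_j(i,c)=\nu^s_j(i,u_j(i,c))/D,$$

and let $\mu_j$ be the image of $\lambda_j$ under $x_j$. The map $(i,c)\mapsto(i,u_j(i,c))$ carries $\lambda_j$ to $\nu_j^s$. By (1) and (2), $\theta[f,\mu]$ is within $C\eta$ of $\theta(M^s)$. It therefore lies in $\Theta_s^\delta$ when $\eta$ is small.

For the same reason, $P_{f,\mu}$ is within $C\eta$ of the law generated as follows. Draw $(I,U,L)$ from $M^s$. Choose each $c_j$ uniformly among the $D$ copies with $u_j(I_j,c_j)=U_j$. Report $L$ and the points $x_j(I_j,c_j)$.

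Condition on $n$ draws of $(I,U,L)$. Except with probability at most $pn^2/D$, no copy is chosen twice. Given that event, and averaging over the assignment, the chosen copies are uniform among all distinct choices. This is because their law is invariant under permuting the copies of each visible value. That uniform law depends on the draws only through the $I$'s, and it does not depend on $s$.

The two mixture laws of the sample are therefore within $n\gamma+Cn\eta+Cn^2/D$ of each other. The risk of any test is at least 1 minus this quantity, which can be made arbitrarily small. □

For part (i) we first solve a finite version of the problem. A *grid* of size $N$ is a list $\xi$ of maps $\xi_j:[N]\to\mathcal X_j$. A *grid parameter* consists of $f\in\mathcal F$ and weights $w_j:[N]\to[1/B,1/b]$. Let $\lambda_j$ be the law on $[N]$ proportional to $w_j$. The parameter has target $\theta[f\circ\xi,\lambda]$ and law

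$$P^\xi_{f,w}(z,l)=\pi_l[f\circ\xi,\lambda](z)\,\lambda(z),\qquad z\in[N]^p .$$

This is a probability law by (2).

LEMMA 1. *Let $\Lambda_0,\Lambda_1$ be closed sets with no confounded pair in $\Lambda_0\times\Lambda_1$. Then there is an $n$ such that, on every grid of every size, some test of $\Lambda_0$ versus $\Lambda_1$ based on $n$ draws from $P^\xi_{f,w}$ has risk less than $1/4$.*

We use the theorem of Aldous and Hoover (Kallenberg 2005, Corollary 7.23). Suppose the law of an array of random vectors $Y(t_0,\dots,t_p)$, $t_j\in\mathbb N$, is invariant under separate finite permutations of each index. Then the array has the same law as

$$y\big((\zeta_S(t_S))_{S\subset\{0,\dots,p\}}\big), \tag{4}$$

where $y$ is Borel and the $\zeta_S(t_S)$ are independent and uniform on $[0,1]$. The use of Lebesgue points in Step 5 follows the proof of the hypergraph removal lemma by Elek and Szegedy (2012).

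**Proof of Lemma 1.** Suppose that for each $n$ there is a grid on which every test has risk at least $1/4$. We construct a confounded pair in $\Lambda_0\times\Lambda_1$.

*Step 1: A coupling.* The sample space is finite. By the minimax theorem, the smallest risk is the supremum of $\sum\min(\bar P_0,\bar P_1)$, where $\bar P_s$ ranges over finite mixtures of $n$-sample laws under hypothesis $s$. So there are two finitely supported priors, and a coupling of the two resulting experiments, under which the samples coincide with probability at least $1/5$.

Let $\beta=(f^0,w^0,f^1,w^1)$ have the law of the two parameters given that the samples coincide. Define

$$\Delta_l(\beta,z)=N^p\{P^\xi_{f^0,w^0}(z,l)-P^\xi_{f^1,w^1}(z,l)\},$$

so that $|\Delta_l|\le C$.

Fix a function $\psi$ with $|\psi|\le C$. Then $N^{-p}\sum_z\Delta_l(\beta,z)\psi(z)$ is the difference between the two means of $\psi(z)1\{L=l\}$. When the samples coincide, it is also the difference of two sampling errors. Each has second moment at most $C/n$, and conditioning multiplies this by at most 5. Taking $\psi=\Delta_l(\beta',\cdot)$ for an independent copy $\beta'$ of $\beta$ gives

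$$\mathbb E\Big(N^{-p}\sum_z\Delta_l(\beta,z)\Delta_l(\beta',z)\Big)^2\le C/n. \tag{5}$$

*Step 2: A limiting array.* Let $G(\beta,z)$ list $f^0(\xi(z))$, $f^1(\xi(z))$ and all the weights $w_j^s(z_j)$. For the rest of this proof, formulas in $G$ are evaluated with uniform base laws.

Integration of $\Phi$ against $\lambda_j^s$ is $E_j(w_j^s\Phi)/E_jw_j^s$, and $N^p\lambda^s=\prod_j(w_j^s/E_jw_j^s)$. Hence the $\Delta_l$ and the two targets $\theta^0,\theta^1$ are fixed formulas in $G$. Let $\mathcal A$ be the finite list of all their subformulas, the components of $G$, and the formulas $E_{j'}w_j^s$ for $j'\ne j$.

Draw independent copies $\beta_1,\beta_2,\dots$ of $\beta$, and independent uniform elements $z_j(1),z_j(2),\dots$ of $[N]$ for each $j$. Let $Y^n(t_0,\dots,t_p)$ list the values of the formulas in $\mathcal A$ at $(\beta_{t_0},z_1(t_1),\dots,z_p(t_p))$.

These arrays are separately exchangeable, and their entries lie in a fixed compact set. So a subsequence converges in law to an array $Y$ of the form (4), with $y$ bounded. Write $y_\Phi$ for the component that corresponds to $\Phi$. Group the arguments of $y$ as $(\omega,v,h)$, where

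$$\omega=(\zeta_\emptyset,\zeta_{\{0\}}),\qquad v=(\zeta_S)_S,\qquad h=(\zeta_{S\cup\{0\}})_S,$$

and $S$ ranges over the nonempty subsets of $[p]$. Let $\mathsf E_j$ integrate out all arguments whose index set contains $j$.

*Step 3: Properties of the limit.* The following hold almost everywhere.

(a) The components of $y$ satisfy the Lipschitz relations that define the formulas. The components of $y_G$ lie in their prescribed intervals, and $y_{\theta^s}\in\Lambda_s$. These are closed conditions, so they pass to the limit.

(b) $y_{E_j\Phi}=\mathsf E_jy_\Phi$ whenever $E_j\Phi\in\mathcal A$. To see this, fix all indices except $t_j$ and average the $\Phi$ component over $t_j=1,\dots,m$. In $Y^n$, the mean squared distance of this average from the $E_j\Phi$ component is at most $C/m$. The bound passes to $Y$. In (4), the averaged terms are conditionally i.i.d. with mean $\mathsf E_jy_\Phi$. Letting $m\to\infty$ proves the claim.

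In particular, $y_{w_j^s}=\mathsf E_{j'}y_{w_j^s}$ for every $j'\ne j$. So $y_{w_j^s}$ is a function of $\omega$, $\zeta_{\{j\}}$ and $\zeta_{\{0,j\}}$ alone.

(c) The function $H_l(\omega,v)=\int y_{\Delta_l}(\omega,v,h)\,dh$ vanishes. Indeed, write $\mathbf 1$ and $\mathbf 2$ for constant index vectors of length $p$. The left side of (5) is the expected product of the $\Delta_l$ components of $Y^n$ at $(1,\mathbf 1)$, $(2,\mathbf 1)$, $(1,\mathbf 2)$ and $(2,\mathbf 2)$. This expectation is therefore 0 for $Y$. In (4), the four entries have independent $h$ arguments, so

$$\iiint\Big(\int H_l(\zeta,a,v)H_l(\zeta,a',v)\,dv\Big)^2da\,da'\,d\zeta=0 .$$

For almost every $\zeta$, the integral operator $H$ with kernel $H_l(\zeta,\cdot,\cdot)$ thus satisfies $HH^*=0$. Hence $H=0$.

*Step 4: Two split models.* Fix $k$. Draw $\omega$ uniformly. For nonempty $S\subset[p]$ and $i_S,u_S\in[k]^S$, draw independent uniform variables $V_S(i_S)$ and $W_S(u_S)$. Put

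$$\zeta(i,u)=\big(\omega,(V_S(i_S))_S,(W_S(u_S))_S\big),\qquad \hat G(i,u)=y_G(\zeta(i,u)).$$

Each $\zeta(i,u)$ is uniform on the unit cube. So, almost surely, all these points are interior Lebesgue points of $y$ at which (a) and (b) hold. Also almost surely, the $w_j^s$ component of $\hat G$ depends only on $(i_j,u_j)$. Let $\nu_j^s$ be proportional to that component, and let $F^s$ be the $f^s$ component. This defines random split models $M^0$ and $M^1$ with

$$\theta(M^s)=\theta^s[\hat G],\qquad Q_{M^0}(i,l)-Q_{M^1}(i,l)=k^{-2p}\sum_u\Delta_l[\hat G](i,u). \tag{6}$$

We claim that, for every $\Phi\in\mathcal A$ and every $(i,u)$,

$$\mathbb E\,\big|\Phi[\hat G](i,u)-y_\Phi(\zeta(i,u))\big|\le C/\sqrt k. \tag{7}$$

Use induction on the formula. Components of $G$ give no error, and Lipschitz operations preserve the bound by (a). For $E_j\Phi$, the induction hypothesis reduces the claim to the average of $y_\Phi(\zeta(i,u))$ over the $k^2$ values of $(i_j,u_j)$. Condition on $\omega$ and on the variables with $j\notin S$. Each term has mean $\mathsf E_jy_\Phi$, and two terms are independent if they differ in both $i_j$ and $u_j$. The variance of the average is thus at most $C/k$, and (b) gives (7).

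Next condition on $\omega$ and the $V_S$. By (c), each $y_{\Delta_l}(\zeta(i,u))$ has mean zero. Two such terms are independent if their $u$'s differ in every coordinate. Their average over $u$ therefore has second moment at most $C/k$. Combining this with (6), (7) and (a),

$$\mathbb E\Big\{\|Q_{M^0}-Q_{M^1}\|+\sum_s\operatorname{dist}(\theta(M^s),\Lambda_s)\Big\}\le C/\sqrt k. \tag{8}$$

Fix a realization for which the quantity in braces is at most $C/\sqrt k$ and the almost sure properties hold.

*Step 5: The pair is shattered.* Fix $d$ and $\eta$. Consider a finite part of the array, in which axis $j$ is indexed by the pairs $(i,c)\in[k]\times[d]$ and axis 0 by all assignments $\mathbf u=(u_1,\dots,u_p)$ of Definition 3. Write $\mathbf u(i,c)=(u_j(i_j,c_j))_j$. Let $\mathcal O$ be the event that, for all $\mathbf u$, $i$ and $c$, the $G$ component of the entry at $(\mathbf u,(i,c))$ is at distance less than $\eta$ from $\hat G(i,\mathbf u(i,c))$.

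In (4), condition on the following event, which has positive probability for small $\rho>0$:

- each $(\zeta_\emptyset,\zeta_{\{0\}}(\mathbf u))$ is within $\rho$ of $\omega$;
- each $\zeta_S((i,c)_S)$ is within $\rho$ of $V_S(i_S)$;
- each $\zeta_{S\cup\{0\}}(\mathbf u,(i,c)_S)$ is within $\rho$ of $W_S((u_j(i_j,c_j))_{j\in S})$.

Every variable is constrained exactly once. So the argument of $y$ in the entry at $(\mathbf u,(i,c))$ is now uniform on a cube of radius $\rho$, centered at the Lebesgue point $\zeta(i,\mathbf u(i,c))$. There are finitely many entries, so the conditional probability of $\mathcal O$ tends to 1 as $\rho\to0$. Thus $\mathcal O$ has positive probability under $Y$.

Since $\mathcal O$ is open, it has positive probability under some $Y^n$. Take an outcome of $Y^n$ in $\mathcal O$. It supplies points $x_j(i,c)=\xi_j(z_j(i,c))$. For each $\mathbf u$, it also supplies mechanisms $f^0,f^1\in\mathcal F$ that realize $\mathbf u$ for $M^0$ and $M^1$. Hence $\mathcal F$ shatters $(M^0,M^1)$.

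Finally let $k\to\infty$ in (8), and pass to a subsequence along which the targets converge. The limit is a confounded pair in $\Lambda_0\times\Lambda_1$, a contradiction. □

To return to the original problem we build a grid from the data, in the spirit of the double sample of Vapnik and Chervonenkis (1971). Let $P_j$ be the law of $X_j$ under $P_{f,\mu}$. By (3), it has a density $\rho_j\in[b,B]$ with respect to $\mu_j$.

LEMMA 2. *Let all the grid points be independent, with those on axis $j$ drawn from $P_j$. Let $w_j=1/(\rho_j\circ\xi_j)$. Then for every formula $\Phi$ and every $z$,*

$$\mathbb E\,\big|\Phi[f\circ\xi,\lambda](z)-\Phi[f,\mu](\xi(z))\big|\le C/\sqrt N .$$

**Proof.** Use induction. Only the operation $E_j$ needs comment. Since $\lambda_j\le B/(bN)$, replacing $\Phi[f\circ\xi,\lambda]$ by $\Phi[f,\mu]\circ\xi$ inside the sum over $z_j$ costs $C/\sqrt N$. What remains is the average of $w_j\cdot(\Phi[f,\mu]\circ\xi)$ divided by the average of $w_j$. Given the other axes, these are averages of $N$ bounded i.i.d. terms with means $E_j\Phi[f,\mu]$ and 1. The denominator is at least $1/B$. □

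**Proof of Theorem 1(i).** Since $R$ is compact, there is a $\delta>0$ such that Lemma 1 applies with $\Lambda_s=\Theta_s^{2\delta}$. Fix the resulting $n$, and let $N>n$.

For each grid $\xi$ of size $N$, let $T^\xi$ be the first rational-valued test, in a fixed enumeration, whose error probabilities on that grid are all at most $1/4$. One exists by Lemma 1. The set of grids on which a given test fails is analytic, so this choice is universally measurable.

Take $n$ complete observations and $p$ further batches of $N-n$ observations. From batch $j$, keep only the $j$th coordinates. Pool them with the $j$th coordinates of the complete observations and arrange them in random order, independently for each $j$. This gives a grid $\xi$. Let $Z_1,\dots,Z_n$ record the grid positions and labels of the complete observations. The test is $T^\xi(Z_1,\dots,Z_n)$.

Put $\kappa_l=\pi_l[f,\mu]/\prod_j\rho_j$. With respect to $\prod_jP_j^N$ and counting measure, $(\xi,Z)$ has density

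$$\Big(\frac{(N-n)!}{N!}\Big)^p\prod_{m=1}^n\kappa_{l_m}(\xi(z_m))$$

on the tuples in which no two $z_m$ share a coordinate. There are two consequences.

First, given $\xi$, the $Z_m$ are i.i.d. from the law

$$P^*(z,l)\propto\kappa_l(\xi(z))\propto\pi_l[f,\mu](\xi(z))\,\lambda(z),$$

conditioned on sharing no coordinate. Here $\lambda$ is as in Lemma 2. By (3), each coordinate marginal of $P^*$ is at most $C/N$. The conditioning therefore changes the law of the sample by at most $Cn^2/N$.

Second, the density of $\xi$ is at most $(B/b^p)^n$. So the bound of Lemma 2 holds for this grid, up to a factor that does not depend on $N$. Applying it to $\theta$ and to the $\pi_l$ gives

$$\theta[f\circ\xi,\lambda]-\theta[f,\mu]\to0,\qquad\|P^*-P^\xi_{f,w}\|\to0$$

in probability as $N\to\infty$, uniformly in $(f,\mu)$.

If $\theta[f,\mu]\in\Theta_s^\delta$, then the grid parameter $(f,w)$ has its target in $\Lambda_s$ with probability tending to 1. The error probability is therefore at most $1/4+o(1)$, uniformly. Fix $N$ so that it is at most $1/3$. A majority vote over independent blocks of data has exponentially small risk, by Hoeffding's inequality. □

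**Proof of Theorem 2.** Theorem 1(i), applied to $\Theta_0=\Theta_1=\{\theta[f,\mu]\}$, shows that $R$ is nonempty.

Suppose a valid interval has length at most $\ell<\Gamma$. Choose $(\theta_0,\theta_1)\in R$ and $\delta>0$ with $|\theta_0-\theta_1|>\ell+2\delta$. Reject when the interval misses $\{\theta_0\}^\delta$. This test has risk at most $2\alpha<1$, contrary to Theorem 1(ii). So $\ell_n\ge\Gamma$.

Now fix $\gamma>0$. Take a finite arithmetic progression with step $\gamma$ that extends beyond the range of $\theta$ by at least $\Gamma+\gamma$ on each side. For each of its points $a$, Theorem 1(i) gives a uniformly consistent test of $\theta\le a$ versus $\theta\ge a+\Gamma+\gamma$. Let $\hat a$ be the largest point at which the test rejects, or the smallest point if none does.

If no test errs, then $\hat a<\theta<\hat a+\Gamma+2\gamma$. This event has probability tending to 1 uniformly, so $\ell_n\to\Gamma$. If $\Gamma=0$, letting $\gamma$ decrease slowly with $n$ gives a uniformly consistent estimate. Conversely, such an estimate forces $\ell_n\to0$. □

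LEMMA 3. *Let $M$ belong to a shattered pair. If a component of $F(i,\cdot)$ varies with $u_j$, then that component of $\mathcal F$ is wild. If two components do so for the same $i$ and $j$, then they are jointly wild.*

**Proof.** Choose two hidden vectors that differ only in $u_j$ and give values $a\neq a'$. Use the $d$ points with $j$th coordinates $x_j(i_j,1),\dots,x_j(i_j,d)$ and other coordinates $x_{j'}(i_{j'},1)$. Assign the common hidden values on the other axes, and assign the two values of $u_j$ to the $d$ copies in any pattern. Definition 3 realizes every such pattern. The points do not depend on which component is considered. □

**Proof of Proposition 1.** By Theorem 1(i), every limit of the stated kind is confounded. Conversely, take a shattered pair. By Lemma 3, $F^s$ depends only on $i$. Apply Definition 3 with $d=1$ to obtain $f^s$, and let $\mu^s_j$ be the image of the law of $I_j$ under $\nu_j^s$. By (1) and (2), $\theta[f^s,\mu^s]$ is within $C\eta$ of $\theta(M^s)$. The two observed laws are within $\|Q_{M^0}-Q_{M^1}\|+C\eta$ of each other. □

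**Proof of Theorems 3 and 4: Sufficiency.** Let $M$ belong to a shattered pair, with visible law $Q$. Since $F$ is a limit of restrictions of members of $\mathcal F$, $M$ is a finite Bayesian network with the same time order and bounds.

Let $\bar e_t$ be the $Q$-probability that $A_t=1$, given the visible parts of the earlier observed variables and that all earlier treatments equal 1. Set $\bar e_t=1$ on null histories. Then $\bar e_t\ge\epsilon$. The g-formula computed from $Q$ is

$$\Psi(Q)=\mathbb E_Q\Big(Y\prod_tA_t/\bar e_t\Big).$$

For two such laws, the triangle inequality gives

$$\mathbb E_Q\big(A_1\cdots A_{t-1}|\bar e_t-\bar e'_t|\big)\le2\|Q-Q'\|.$$

Hence $|\Psi(Q)-\Psi(Q')|\le(2K+1)\epsilon^{-K-1}\|Q-Q'\|$. By Theorem 2, it suffices to show that $\theta(M)=\Psi(Q)$.

In Theorem 3, $e_t$ depends on no unobserved variable, as noted in Section 6.1. By Lemma 3, it depends on no hidden part either. Thus $e_t=\bar e_t$ almost surely, and $\theta(M)=\mathbb E(Y\prod_tA_t/e_t)=\Psi(Q)$.

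In Theorem 4, Lemma 3 shows that the $g_j$ depend only on visible parts. Along treated histories, $(I_j,U_j)$ therefore has a conditional law of the form $\tau_j(i_j|i_1,\dots,i_{j-1})\,\nu_j(u_j|i_j)$. Here $\tau_j$ is also the corresponding conditional law under $Q$.

For each $i$, Lemma 3 shows that $m(i,\cdot)$ and $\prod_te_t(i,\cdot)$ depend on disjoint sets of hidden coordinates. They are thus independent under $\prod_j\nu_j(u_j|i_j)$, and

$$Q(Y=1\mid i,\ A_1=\dots=A_K=1)=\sum_um(i,u)\prod_j\nu_j(u_j|i_j).$$

Multiplying by $\prod_j\tau_j$ and summing over $i$ gives $\Psi(Q)=\theta(M)$.

**Proof of Theorems 3 and 4: Necessity.** A wild $\mathcal E_t$ is jointly wild with an unrestricted $\mathcal M$. So in both theorems we may assume that $\mathcal E_t$ and $\mathcal M$ are jointly wild along an axis $j$, with values $a\ne a'$ and $v\ne v'$.

Fix one member of every other class, and use constant mechanisms after any treatment equal to 0. By the pigeonhole principle and compactness, we may choose the points in Definition 5 so that these fixed mechanisms are within $\eta$ of constants that do not depend on $d$ or $\eta$.

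Define $F$, of order 4, by letting $u_j$ index the four values of $(e_t,m)$ in $\{a,a'\}\times\{v,v'\}$. Set all other mechanisms equal to those constants. Then every pair $((F,\nu^0),(F,\nu^1))$ is shattered.

Make all the $I$'s and $U$'s independent, and all except $U_j$ uniform. The visible law depends on the law of $U_j$ only through $\mathbb Ee_t$ and $\mathbb E(e_tm)$, while the target is $\mathbb Em$. The functions $1$, $e_t$, $e_tm$ and $m$ are linearly independent on the four states. So there are two laws for $U_j$ that agree on $\mathbb Ee_t$ and $\mathbb E(e_tm)$ but not on $\mathbb Em$. Thus $\Gamma>0$, and by Theorem 2 no uniformly consistent estimate exists. □
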